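# On the existence of memory-$m$ zero-determinant strategies in general stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-determinant (ZD) strategies allow one player to impose linear relations on long-run payoffs. Their existence condition is known for repeated games and for a few special stochastic games. We give a necessary and sufficient condition for a single linear relation to be controlled by a memory-$m$ ZD strategy for some $m$. It holds in every finite undiscounted stochastic game in which states and actions are observed and the focal player has at least two actions. The condition consists of two families of inequalities and the absence of a certain cycle of states. We show that the required $m$ is unbounded even with two states, and that existence for $m=1$ is NP-complete even in periodic games. For any number of simultaneous relations, we prove that a max-min condition is necessary and that its strict version is sufficient. With mixed actions, the same method shows that bounded recall exactly enforces every target in the interior of the set that unrestricted strategies can enforce from all initial states.

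**Keywords:** Stochastic games; Zero-determinant strategies; Autocratic strategies; Bounded recall; Payoff control

## 1. Introduction

In a repeated game, one player can sometimes fix a linear relation between long-run payoffs, whatever the others do. The zero-determinant (ZD) strategies of Press and Dyson achieve this by reacting to the preceding round alone [1, 2, 3]. Ueda determined when they exist: a quantity $B$ can be controlled exactly when the player has two different actions, one guaranteeing $B\ge0$ and the other guaranteeing $B\le0$ [4]. Versions with longer memory were studied in Refs. [5, 6], and simultaneous relations in Ref. [7].

In a stochastic game, payoffs also depend on an environment that responds to the players [8, 9]. McAvoy et al. extended ZD strategies to this setting [10]. Nakamura and Ueda then determined when fair memory-one ZD strategies exist in the periodic prisoner's dilemma game [11]. Their answer shows that the direct analogue of the two-action condition is insufficient. They left open both the existence condition in general stochastic games and the effect of longer memory.

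More is known when the player may keep an internal variable. Dimou and McAvoy characterized the enforceable relations in repeated games, using strategies that remember their own previous mixed action [12]. The work closest to ours is Ueda's study of feedback strategies [13]. For deterministic transitions, he proved that a pure strategy can control $B$ if and only if two stationary *modes* admit potential functions. His strategies store a running total or an internal state. Such a variable can carry information forever, whereas a memory-$m$ strategy must recover everything it needs from the last $m$ rounds.

In this paper, we solve the existence problem for one relation and unrestricted $m$, with no assumption on the transition probabilities (Theorem 1). The modes and potentials of Ref. [13] form one half of the condition. The other half excludes cycles along which the two modes cannot be told apart. We also show that, if $\mathrm P\ne\mathrm{NP}$, the problem with $m=1$ has no polynomial-time criterion, and that $m$ cannot be bounded by the numbers of states and actions (Theorem 2).

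We then treat several simultaneous relations, and memory-$m$ strategies that need not be ZD. For both, we obtain conditions that are necessary and sufficient apart from the boundary case (Theorem 3). This part uses Blackwell's steering argument [14] and Krieger's marker construction [15]. Lehrer and Solan studied approximate approachability with bounded recall in repeated games [16]. Here the control is exact.

Section 2 describes the model, and Section 3 gives the definitions and two lemmas. Section 4 contains the results, which are discussed in Section 5. A combinatorial lemma is proved in Appendix A.

## 2. Model

We consider a stochastic game with finite sets of players $\mathcal N$, states $\Sigma$ and actions $A_k$ $(k\in\mathcal N)$. Fix a focal player $j$ with $|A_j|\ge2$, and put $n:=|\Sigma|$. We write $a\in A_j$ for her action and $b\in A_{-j}$ for the action profile of the opponents.

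A *round* is a triple $z=(a,b,\sigma)$. In this round player $k$ receives $s_k(z)$, and the next state is $\sigma'$ with probability $T_{\rm E}(\sigma'|z)$. For a function $f$ on $\Sigma$, we write
$$E_zf:=\sum_{\sigma'}T_{\rm E}(\sigma'|z)f(\sigma').$$
Actions are chosen simultaneously, after the past rounds and the present state have been observed. The opponents may use unlimited memory and may correlate with each other. Payoffs are evaluated by time averages.

The quantity to be controlled is a function $B$ of the round, typically $B=\sum_k\alpha_ks_k+\alpha_0$. It is real-valued, except that Sections 3 and 4.4 allow values in $\mathbb R^d$, which represent $d$ simultaneous relations. We use the Euclidean norm and put $\beta:=\max_z|B(z)|$.

## 3. Preliminaries

A *window* $y=(z_1,\dots,z_m;\sigma)$ lists $m$ rounds and the present state $\sigma(y):=\sigma$. All such lists are allowed, whether or not they have positive probability. After a round $z=(a,b,\sigma(y))$ and a move to $\sigma'$, the window becomes
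$$yz\sigma':=(z_2,\dots,z_m,z;\sigma').$$
A *memory-$m$ strategy* takes action $a$ with probability $T_j(a|y)$. The rounds in the initial window are arbitrary. Such a strategy has no clock and no other internal variable.

**Definition 1.** A memory-$m$ strategy is a *ZD strategy controlling $B$* if there are coefficients $c(y,a)$ such that
$$\sum_{\sigma',a'}T_{\rm E}(\sigma'|z)\,T_j(a'|yz\sigma')\,c(yz\sigma',a')-c(y,a)=B(z)\tag{1}$$
for every window $y$ and every round $z=(a,b,\sigma(y))$.

Equation (1) forces $c(y,a)$ to be independent of the oldest round of $y$. For $m=1$ the coefficients therefore depend only on $(a,\sigma)$, and we recover the definition in Refs. [10, 11], except that we do not exclude $B\equiv0$. For general $m$, it is that same definition applied to the game whose state also records the preceding $m-1$ rounds.

**Definition 2.** A strategy of any kind is *autocratic for $B$* if the time average of $B$ converges to zero almost surely, from every initial state and against every behavior of the opponents.

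**Lemma 1.** *A memory-$m$ strategy is a ZD strategy controlling $B$ if and only if there are functions $h(y)$ and $g(y,a)$ such that, for all $y$ and $z=(a,b,\sigma(y))$,*
$$g(y,a)=B(z)+\sum_{\sigma'}T_{\rm E}(\sigma'|z)\,h(yz\sigma'),\tag{2}$$
$$h(y)=\sum_aT_j(a|y)\,g(y,a).\tag{3}$$

*Proof.* Put $g=-c$ and substitute Eq. (3) into Eq. (2). ∎

We think of $h(y)$ as the amount of $B$ that remains to be delivered. The content of Eq. (2) is that its right-hand side is independent of $b$. Payoff control needs only the averaged version of this property, by a standard telescoping argument (compare Refs. [2, 12]).

**Lemma 2.** *Suppose that a memory-$m$ strategy and a function $h$ satisfy*
$$h(y)=\sum_aT_j(a|y)\Big[B(z)+\sum_{\sigma'}T_{\rm E}(\sigma'|z)\,h(yz\sigma')\Big]\tag{4}$$
*for all $y$ and $b$, where $z=(a,b,\sigma(y))$. Then the strategy is autocratic for $B$, and the expected cumulative sum of $B$ has norm at most $2\max|h|$ at all times. In particular, this holds for ZD strategies.*

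*Proof.* Against any opponents, $\sum_{\tau<t}B(z_\tau)+h(y_t)$ is a martingale with bounded increments. Take expectations, and apply the strong law for such martingales. ∎

## 4. Results

### 4.1. A necessary and sufficient condition for the existence of ZD strategies

Consider two *modes* $\overline a,\underline a:\Sigma\to A_j$ and two functions $u,\ell:\Sigma\to\mathbb R$. With $\overline z=(\overline a(\sigma),b,\sigma)$ and $\underline z=(\underline a(\sigma),b,\sigma)$, define the *slacks*
$$\begin{aligned}\overline e(\sigma,b)&:=B(\overline z)+E_{\overline z}u-u(\sigma),\\ \underline e(\sigma,b)&:=\ell(\sigma)-B(\underline z)-E_{\underline z}\ell.\end{aligned}\tag{5}$$
We use the following terms.

- The quadruple $(\overline a,\underline a,u,\ell)$ is *admissible* if all slacks are nonnegative.
- A state $\sigma$ is *tied* if $\overline a(\sigma)=\underline a(\sigma)$.
- A transition $\sigma\to\sigma'$ is *silent* if $\sigma$ is tied and some $b$ satisfies $\overline e(\sigma,b)=\underline e(\sigma,b)=0$ and $T_{\rm E}(\sigma'|\overline z)>0$.

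A loop $\sigma\to\sigma$ counts as a cycle.

**Theorem 1.** *Let $B$ be real-valued. A memory-$m$ ZD strategy controlling $B$ exists for some $m$ if and only if there is an admissible quadruple with no cycle of silent transitions. If this condition holds and the transitions are deterministic, then $m=|\Sigma|$ suffices.*

We first outline the sufficiency part. At a state that is not tied, the action reveals the mode, and everything earlier can be forgotten. However, play may remain in tied states for longer than any window. Along such a stretch, the natural update of $h$ is a contraction, so truncating it produces only a small error. We cancel this error exactly by charging it to one selected successor state. These charges cannot accumulate, because selected transitions form no cycle.

*Proof of necessity.* Take $g$ and $h$ from Lemma 1. Let $u(\sigma)$ and $\ell(\sigma)$ be the maximum and minimum of $g(y,a)$ over all $a$ and all $y$ with $\sigma(y)=\sigma$. By Eq. (3), $\ell(\sigma(y))\le h(y)\le u(\sigma(y))$. With $z=(a,b,\sigma)$, put
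$$\begin{aligned}\overline A(\sigma)&:=\{a:\ B(z)+E_zu\ge u(\sigma)\text{ for all }b\},\\ \underline A(\sigma)&:=\{a:\ B(z)+E_z\ell\le \ell(\sigma)\text{ for all }b\}.\end{aligned}$$
By Eq. (2), $g(y,a)=u(\sigma(y))$ implies $a\in\overline A(\sigma(y))$, and similarly for $\ell$ and $\underline A$. Both sets are therefore nonempty.

Choose $\overline a(\sigma)\in\overline A(\sigma)$ and $\underline a(\sigma)\in\underline A(\sigma)$, different from each other whenever possible. The quadruple is admissible. At a tied state, $\overline A(\sigma)$ and $\underline A(\sigma)$ are the same singleton. Moreover $u(\sigma)>\ell(\sigma)$ there, since equality would give $\overline A(\sigma)=A_j$, whereas $|A_j|\ge2$.

Call a window $y$ with a tied present state $\sigma$ *high* if $g(y,\overline a(\sigma))=u(\sigma)$, and *low* if $g(y,\overline a(\sigma))=\ell(\sigma)$. Every tied state has windows of both kinds. Let $y$ be high, and let a round $z$ realize a silent transition from $\sigma$ to a tied state $\sigma'$. Then
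$$u(\sigma)=B(z)+\sum_{\sigma''}T_{\rm E}(\sigma''|z)\,h(yz\sigma'')\le B(z)+E_zu=u(\sigma).$$
Hence $h(yz\sigma')=u(\sigma')$. By Eq. (3), some action $a$ satisfies $g(yz\sigma',a)=u(\sigma')$, and this action must be $\overline a(\sigma')$. Thus $yz\sigma'$ is high. Low windows stay low in the same way.

Suppose that there is a silent cycle. Start from a high window and a low window at one of its states, and append to both the same $m$ rounds along the cycle. The resulting windows coincide, which gives $u=\ell$ at a tied state. This is a contradiction. ∎

*Proof of sufficiency.* Adding constants to $u$ and $\ell$ does not change the slacks. We may therefore assume that $\ell<-\beta$, that $u>\beta$, and that $W:=u-\ell$ exceeds every slack at every state.

We define a value $h_t$ for every left-infinite history $(\dots,z_{t-2},z_{t-1};\sigma_t)$, and show at the end that it depends only on a window. Write
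$$h_t=\ell(\sigma_t)+p_tW(\sigma_t).$$
The strategy takes $\overline a(\sigma_t)$ with probability $p_t$ and $\underline a(\sigma_t)$ otherwise. We must establish Eqs. (2) and (3), together with $0\le p_t\le1$.

Step $t$ means the pair $(z_t,\sigma_{t+1})$. It is *tied* if $\sigma_t$ is tied, $a_t=\overline a(\sigma_t)$, and $T_{\rm E}(\sigma_{t+1}|z_t)>0$. Every other step is a *reset*.

**1. Resets.** After a reset, set
$$h_{t+1}:=\begin{cases}u(\sigma_{t+1})-\overline e(\sigma_t,b_t)&\text{if $\sigma_t$ is not tied and }a_t=\overline a(\sigma_t),\\ \ell(\sigma_{t+1})+\underline e(\sigma_t,b_t)&\text{if $\sigma_t$ is not tied and }a_t=\underline a(\sigma_t),\\ -B(z_t)&\text{otherwise.}\end{cases}\tag{6}$$
In each case $p_{t+1}\in[0,1]$.

At a state $\sigma$ that is not tied, the right-hand side of Eq. (2) equals $u(\sigma)$ for $\overline a(\sigma)$, equals $\ell(\sigma)$ for $\underline a(\sigma)$, and equals $0$ for the other actions. Thus Eqs. (2) and (3) hold there. At a tied state, it equals $0$ for every action other than $\overline a(\sigma)$. It remains to make it equal to $h_t$ for $\overline a(\sigma)$.

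**2. The equation at tied states.** Let $\sigma$ be tied and $z=(\overline a(\sigma),b,\sigma)$. Adding the two lines of Eq. (5) gives
$$E_zW=W(\sigma)+\overline e(\sigma,b)+\underline e(\sigma,b).\tag{7}$$
Define a probability distribution, an affine map and its slope by
$$Q_z(\sigma'):=\frac{T_{\rm E}(\sigma'|z)W(\sigma')}{E_zW},\qquad f_z(p):=\frac{W(\sigma)p+\underline e(\sigma,b)}{E_zW},\qquad \kappa_z:=\frac{W(\sigma)}{E_zW}.$$
Since $B(z)+E_z\ell=\ell(\sigma)-\underline e(\sigma,b)$, the remaining requirement is
$$\sum_{\sigma_{t+1}}Q_{z_t}(\sigma_{t+1})\,p_{t+1}=f_{z_t}(p_t).\tag{8}$$
By Eq. (7), $0<\kappa_z\le1$ and
$$f_z(p)\ge\kappa_zp,\qquad 1-f_z(p)\ge\kappa_z(1-p).\tag{9}$$
In particular, $f_z$ maps $[0,1]$ into itself.

A tied step with $\kappa_z=1$ is a silent transition. Since there is no silent cycle, any $n$ consecutive tied steps include one with $\kappa_z<1$. Hence there is $\theta\in(0,1)$ such that the product of their slopes is always at most $\theta$.

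Among the states with $T_{\rm E}(\sigma'|z)>0$, fix one that maximizes $W$, and call it $\sigma^*(z)$. A tied step is *selected* if $\sigma_{t+1}=\sigma^*(z_t)$. By Eq. (7), $W(\sigma^*(z))\ge W(\sigma)$, and equality requires both slacks to vanish. A cycle of selected steps would thus be silent. Therefore at most $n-1$ consecutive steps are selected.

Put $\kappa:=\min_z\kappa_z>0$ and $q:=\min_zQ_z(\sigma^*(z))>0$. Choose a multiple $k$ of $n$ so large that $\eta:=\theta^{k/n}$ satisfies
$$\eta\,(1+nq^{-n})\le\kappa^n/2.\tag{10}$$

**3. Truncation and correction.** Define an interval $I_t\subset[0,1]$ as follows.

- If one of the steps $t-k,\dots,t-1$ is a reset, let $\tau$ be the last such step. Then $I_t$ is the single point $f_{z_{t-1}}\circ\dots\circ f_{z_{\tau+1}}(p_{\tau+1})$, where $p_{\tau+1}$ is given by Eq. (6).
- Otherwise, $I_t:=f_{z_{t-1}}\circ\dots\circ f_{z_{t-k}}([0,1])$.

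The length of $I_t$ is at most $\eta$. If step $t$ is tied, then
$$f_{z_t}(I_t)\subset I_{t+1},\tag{11}$$
and $I_{t+1}$ is the same for all successors $\sigma_{t+1}$ of positive probability.

Let $r_t$ be the upper endpoint of $I_t$ if its midpoint is at least $1/2$, and the lower endpoint otherwise. For a tied step, put $J_t:=f_{z_t}(r_t)-r_{t+1}$. By Eq. (11),
$$|J_t|\le\eta,\qquad J_t<0\Rightarrow r_{t+1}\ge\tfrac12,\qquad J_t>0\Rightarrow r_{t+1}\le\tfrac12.\tag{12}$$
Now define $p_t:=r_t+\varepsilon_t$, where
$$\varepsilon_{t+1}:=\begin{cases}\dfrac{\kappa_{z_t}\varepsilon_t+J_t}{Q_{z_t}(\sigma^*(z_t))}&\text{if step $t$ is selected},\\[2mm] 0&\text{otherwise.}\end{cases}\tag{13}$$
This recursion goes back through at most $n-1$ selected steps, so it is well defined. It agrees with Eq. (6) after a reset. The left-hand side of Eq. (8) becomes
$$r_{t+1}+\kappa_{z_t}\varepsilon_t+J_t=f_{z_t}(r_t)+\kappa_{z_t}\varepsilon_t=f_{z_t}(p_t),$$
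as required.

**4. The numbers $p_t$ are probabilities.** By Eq. (13), $\varepsilon_t$ is a combination of the $J_\tau$ in the current run of selected steps, with coefficients in $(0,q^{-n}]$. Thus $|\varepsilon_t|\le n\eta q^{-n}$.

If $\varepsilon_t=0$, then $p_t=r_t\in[0,1]$. Suppose that $\varepsilon_t<0$. Then $p_t<1$, and some $J_\tau$ in the run is negative. By Eq. (12), $r_{\tau+1}\ge1/2$. By Eqs. (9) and (11), $I_t$ contains a point that is at least $\kappa^n/2$. Hence Eq. (10) gives
$$p_t\ge\kappa^n/2-\eta-n\eta q^{-n}\ge0.$$
If $\varepsilon_t>0$, the same argument applies to $1-p_t$.

**5. Memory.** The number $r_t$ depends only on the last $k$ rounds and the present state. By Eq. (13), $p_t$ depends only on a window of length $m=k+n$. Lemma 1 shows that the strategy is ZD.

If transitions are deterministic, every tied step is selected, so any $n$ consecutive steps include a reset. We can then take $k=n$ without imposing Eq. (10). Every $I_t$ is a point, all $J_t$ and $\varepsilon_t$ vanish, and $m=n$ suffices. ∎

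The condition is a finite test. A graph has no cycle exactly when its vertices can be numbered so that every edge lowers the number. Once the modes and the numbering are fixed, the condition is a system of weak and strict linear inequalities in $(u,\ell)$. For rational data, the existence problem is therefore decidable and belongs to NP.

When $n=1$, admissibility says that $B(\overline a,\cdot)\ge0\ge B(\underline a,\cdot)$, and a tie would create a silent loop. We recover the two different actions of Ref. [4], and find that longer memory creates no additional ZD relations in repeated games.

### 4.2. Explicit forms of the condition

Call the game *irreducible* if every choice of one action profile per state yields an irreducible Markov chain. In an irreducible zero-sum game with payoff $B$, there are a constant $v$ and a function $u$ such that $v+u(\sigma)$ is the value of the matrix game $B(z)+E_zu$ at every $\sigma$ [17].

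Apply this result to $B$ and $-B$, letting the opponents choose a map $A_j\to A_{-j}$. The matrix values are then pure max-min values, and we obtain
$$\begin{aligned}\overline v+u(\sigma)&=\max_a\min_b\,[B(z)+E_zu],\\ \underline v+\ell(\sigma)&=\min_a\max_b\,[B(z)+E_z\ell].\end{aligned}\tag{14}$$

**Corollary 1.** *In an irreducible game, $\underline v\le0\le\overline v$ is necessary for the existence of a ZD strategy of some memory controlling $B$. It is sufficient unless $\underline v=\overline v=0$.*

*Proof.* The upper function $u'$ of an admissible quadruple satisfies $u'(\sigma)\le\max_a\min_b[B(z)+E_zu']$. At a state maximizing $u'-u$, the right-hand side is at most $\overline v+u'(\sigma)$. Hence $\overline v\ge0$, and similarly $\underline v\le0$.

Conversely, optimal actions in Eq. (14) give $\overline e\ge\overline v$ and $\underline e\ge-\underline v$. If both bounds are nonnegative and one is positive, the quadruple is admissible and has no silent transition. ∎

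The remaining case is also explicit when the environment is an irreducible Markov chain that does not depend on the actions. Let $\pi$ be its stationary distribution. Averaging Eq. (14) gives
$$\overline v=\sum_\sigma\pi(\sigma)\max_a\min_bB(a,b,\sigma),\qquad \underline v=\sum_\sigma\pi(\sigma)\min_a\max_bB(a,b,\sigma).$$
Call a state *rigid* if, in that state, one action gives a constant value $B=\gamma$ against all $b$, and every other action satisfies $\min_bB<\gamma<\max_bB$.

**Corollary 2.** *For such an environment with $\underline v=\overline v=0$, a ZD strategy of some memory controlling $B$ exists if and only if no cycle of the chain consists entirely of rigid states.*

*Proof.* Every admissible quadruple satisfies
$$0\le\sum_\sigma\pi(\sigma)\min_b\overline e(\sigma,b)=\sum_\sigma\pi(\sigma)\min_bB(\overline a(\sigma),b,\sigma)\le\overline v=0.$$
Thus, at every state, $\overline a(\sigma)$ is a max-min action and $\min_b\overline e(\sigma,b)=0$. The analogous statements hold for $\underline a$. A rigid state is therefore tied. Its slacks do not depend on $b$, so they vanish. Hence a cycle of rigid states is silent.

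Conversely, choose optimal actions in Eq. (14), different whenever possible. At the source of a silent transition, one action is both the unique max-min action and the unique min-max action. Some $b$ both minimizes and maximizes its payoff. The state is therefore rigid. ∎

As an example, take $B=s_1-s_2$ in the periodic prisoner's dilemma game. In the notation of Ref. [11], the matrices of $B$ in the two alternating states are $F$ and $-F^{\mathsf T}$, where
$$F=\begin{pmatrix}2\delta_R&D_1\\ D_2&2\delta_P\end{pmatrix},\qquad D_{1,2}=\delta_S+\delta_T\mp(\bar T-\bar S).$$
Here $\overline v\le0\le\underline v$, and both vanish exactly when $F$ and $-F$ have pure saddle points. A $2\times2$ matrix lacks a pure saddle point exactly when both diagonal entries are strictly above, or both strictly below, both off-diagonal entries. If the first state is rigid, then $F$ has no constant column, so the second state is not rigid.

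Consequently, a fair ZD strategy of some memory exists if and only if the intervals
$$[D_1,D_2]\quad\text{and}\quad[\,2\min(\delta_R,\delta_P),\,2\max(\delta_R,\delta_P)\,]$$
intersect, and memory two then suffices. The memory-one condition of Ref. [11] says that one interval contains the other. Ref. [13] obtained the larger region for strategies that keep a running total.

### 4.3. The length of memory

The next theorem explains why $m$ is left free in Theorem 1.

**Theorem 2.**

*(a) For games with rational data, deciding whether a memory-one ZD strategy controlling $B$ exists is NP-complete. This remains true for two-player games with two actions each and a deterministic periodic environment.*

*(b) For every $\delta>0$, there is a two-player game with two states, two actions each and all transition probabilities $1/2$, together with a function $B$, such that ZD strategies controlling $B$ exist but all have $m\ge\log_2(1/\delta)-1$.*

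*Proof.* (a) For $m=1$, the function $g$ depends only on $(\sigma,a)$. Put $u(\sigma)=\max_ag(\sigma,a)$ and $\ell(\sigma)=\min_ag(\sigma,a)$. By choosing $T_j$, each $h(z;\sigma')$ can be made any point of $[\ell(\sigma'),u(\sigma')]$. Thus a ZD strategy exists if and only if some $g$ satisfies
$$E_z\ell\le g(\sigma,a)-B(z)\le E_zu\qquad\text{for all }z=(a,b,\sigma).\tag{15}$$
After the maximizing and minimizing actions are guessed, this is a linear feasibility problem. Hence the problem is in NP.

We reduce from the NP-complete PARTITION problem [18]: given positive integers $k_1,\dots,k_N$ with sum $2k$, does some subset have sum $k$? Let the states $0,1,\dots,N$ occur cyclically, with $a\in\{0,1\}$ and $b\in\{-1,1\}$. Set
$$B(a,b,0)=(1-2a)k,\qquad B(a,b,i)=abk_i\quad(i\ge1).$$
Suppose that Eq. (15) holds, and let $I:=\{i\ge1:g(i,1)\ge g(i,0)\}$. Then

- for $i\in I$: $u(i)\le u(i+1)-k_i$ and $\ell(i)\ge\ell(i+1)$;
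- for the other $i\ge1$: $u(i)\le u(i+1)$ and $\ell(i)\ge\ell(i+1)+k_i$;
- at state $0$: $u(0)\le u(1)+k$ and $\ell(0)\ge\ell(1)-k$.

Summing around the cycle shows that $I$ and its complement each have sum at most $k$. Both sums therefore equal $k$.

Conversely, given such a set $I$, let $\overline a$ be its indicator and let $\underline a=1-\overline a$. Both $\min_bB(\overline a(i),b,i)$ and $\max_bB(\underline a(i),b,i)$ sum to zero around the cycle. Their negated partial sums give admissible $u$ and $\ell$. No state is tied, so Eq. (6) defines a memory-one ZD strategy.

(b) Take $\Sigma=\{1,2\}$ and the same action sets, with
$$B(a,b,1)=ab,\qquad B(a,b,2)=(1-2a)\delta.$$
Then $\overline v=\delta/2=-\underline v$, so a ZD strategy exists by Corollary 1.

Consider one with memory $m$, and suppose that $2^{m+1}\delta<1$. Let $h_+$ and $h_-$ be the maximum and minimum of $h$. If $\sigma(y)=1$, then Eq. (2) with $b=\pm1$ gives
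$$h_-+1\le g(y,1)\le h_+-1.\tag{16}$$
At a window with $h=h_+$, some action has $g\ge h_+$. For $b=-1$ we have $B\le\delta$, so the successor window with state $1$ has $h\ge h_+-2\delta$.

Next, suppose that $\sigma(y)=1$ and $h(y)\ge h_+-x$ with $x<1$. Equations (3) and (16) give $g(y,0)\ge h_+-x$. After the round $(0,1,1)$ and a move to state $1$, we therefore have $h\ge h_+-2x$.

Repeating this $m$ times, we reach the window $y^*$ that consists of $m$ copies of this round and state $1$, with $h(y^*)>h_+-1$. The symmetric argument gives $h(y^*)<h_-+1$. This contradicts Eq. (16). ∎

### 4.4. Several relations, and autocratic strategies that are not ZD

A memory-$m$ strategy can be autocratic without being ZD. For instance, if the two intervals in Section 4.2 are disjoint, mixed actions make the expectation of $B$ equal to $\pm\operatorname{val}F$ in the two states. We now treat both classes of strategies, with $B$ taking values in $\mathbb R^d$.

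Let $X$ be either the set of pure actions or the set of all mixed actions of player $j$. For $\lambda\in\mathbb R^d$, put $V_0^\lambda=0$ and
$$V_k^\lambda(\sigma):=\max_{x\in X}\min_b\sum_ax(a)\big[\lambda\cdot B(z)+E_zV_{k-1}^\lambda\big],\qquad z=(a,b,\sigma).\tag{17}$$
This recursion is monotone and commutes with adding constants. Hence $\min_\sigma V_k^\lambda(\sigma)$ is superadditive in $k$, and
$$v(\lambda):=\lim_{k\to\infty}\frac1k\min_\sigma V_k^\lambda(\sigma)$$
exists. We write $v_{\rm pure}$ and $v_{\rm mix}$ for the two choices of $X$.

**Theorem 3.**

*(a) If $v_{\rm pure}(\lambda)>0$ for all $\lambda\neq0$, a memory-$m$ ZD strategy controlling $B$ exists for some $m$. If $v_{\rm pure}(\lambda)<0$ for some $\lambda$, none exists.*

*(b) If $v_{\rm mix}(\lambda)>0$ for all $\lambda\neq0$, then for some $m$ there is a memory-$m$ strategy that satisfies Eq. (4), and hence is autocratic for $B$. If $v_{\rm mix}(\lambda)<0$ for some $\lambda$, no strategy of any kind is autocratic for $B$.*

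The strategy alternates between steering $h$ toward the origin and encoding $h$ in its own actions, which erases the dependence on the past. It has no clock with which to schedule these phases. The next lemma supplies a substitute.

**Lemma 3.** *For every finite alphabet and every $M\ge1$, there are $L\ge M$ and a rule declaring some times $t$ of a sequence $(z_t)_{t\in\mathbb Z}$ to be alarms, with the following properties.*

*(i) The rule is the same for all $t$, and uses only $z_t$ and boundedly many preceding letters.*

*(ii) Any two alarms are at least $M$ apart.*

*(iii) If none of $t-L+1,\dots,t$ is an alarm, then at most one choice of $z_{t+1}$ avoids an alarm at $t+1$.*

*Proof of Theorem 3.* We begin with the negative statements. For a ZD strategy, every window has an action with $\lambda\cdot g(y,a)\ge\lambda\cdot h(y)$. Using this action in Eq. (17) shows by induction that
$$V_k^\lambda(\sigma(y))\ge\lambda\cdot h(y)-\max_{y'}\lambda\cdot h(y').$$
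Hence $v_{\rm pure}(\lambda)\ge0$.

For mixed actions we use the Mertens–Neyman theorem [19]. It states that $V_k^\lambda(\sigma)/k$ converges, and that for every $\epsilon>0$ the minimizer has one strategy holding the expected average payoff below this limit plus $\epsilon$, for all long horizons and against every strategy. If $v_{\rm mix}(\lambda)<0$, the limit is negative at some state. By bounded convergence, no strategy is autocratic.

Now assume that $v(\lambda)>0$ for all $\lambda\ne0$. The functions $k^{-1}\min_\sigma V_k^\lambda(\sigma)$ are $\beta$-Lipschitz in $\lambda$, so they converge uniformly on the unit sphere. Thus there are $N$ and $\gamma>0$ such that
$$V_N^\lambda(\sigma)\ge\gamma\qquad\text{for all }\sigma\text{ and }|\lambda|=1.$$
Define
$$C:=N^2\beta,\quad \rho:=C^2/\gamma,\quad R_0:=\rho+2C,\quad K:=R_0+d\beta,$$
$$R_1:=\sqrt d\,(K+d\beta),\qquad H:=N\lceil2R_1/\gamma\rceil.$$
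Note that $\rho\ge C\ge\gamma$.

We describe three procedures. Given the current value $w\in\mathbb R^d$, each prescribes a mixed action $x$ and a new value $w'$ for every $(a,b,\sigma')$, including outcomes of probability zero. Each satisfies
$$\sum_ax(a)\,[B(z)+E_zw']=w\qquad\text{for all }b.\tag{18}$$
When $X$ consists of pure actions, each bracket will also be independent of $b$.

**1. Steering.** Play in blocks of $N$ rounds. At the start of a block, fix $\lambda=w/|w|$, using a fixed unit vector if $w=0$. When $k$ rounds of the block remain, use a fixed maximizer $x$ in Eq. (17). If the realized action has $x(a)>0$, set
$$w':=w+\lambda V_{k-1}^\lambda(\sigma')-\sum_{\tilde a}x(\tilde a)\big[B(\tilde z)+\lambda E_{\tilde z}V_{k-1}^\lambda\big],\qquad\tilde z=(\tilde a,b,\sigma).$$
If $x(a)=0$, set $w':=-B(z)$ and begin a new block. Equation (18) holds. For pure $x$, the bracket in Eq. (18) equals $w$ for the prescribed action and $0$ for the others.

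When $x(a)>0$, we have
$$\lambda\cdot w'-V_{k-1}^\lambda(\sigma')\le\lambda\cdot w-V_k^\lambda(\sigma),\qquad|w'-w|\le(2k-1)\beta.$$
Within a block, the value therefore stays within distance $C$ of its starting point $w$. A complete block lowers its $\lambda$-component by at least $\gamma$, and ends at a point with
$$|w_{\rm end}|^2\le|w|^2-2\gamma|w|+C^2.$$
If $|w|\ge\rho$, this gives $|w_{\rm end}|\le|w|-\gamma/2$. If $|w|<\rho$, or if the block is interrupted, the next block starts with norm at most $\rho+C$.

Consequently, if steering starts with $|w|\le R_1$, then $|w|\le R_0$ after $H$ or more rounds, for every sequence of outcomes.

**2. Erasing.** Start with $|w|\le R_0$, and fix two different actions $a^+$ and $a^-$. This procedure lasts $d$ rounds. In its $i$th round, let $w^\pm$ be the current value with its $i$th coordinate replaced by $\pm K$. Take $a^\pm$ with probability $(1\pm w_i/K)/2$. Set $w':=w^+-B(z)$ if $a=a^+$, and $w':=w^--B(z)$ otherwise.

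These are probabilities, because $|w_i|\le R_0+(i-1)\beta\le K$. The brackets in Eq. (18) equal $w^+$ or $w^-$, and they average to $w$. The final value has norm at most $R_1$. It is a function of these $d$ rounds alone, since every coordinate has been overwritten.

**3. Waiting.** This procedure lasts one round. Given $|w|\le R_0$ and a designated action $\hat a$, take a pure action $a^\circ\ne\hat a$, chosen by a fixed rule. Set $w':=w-B(z)$ if $a=a^\circ$, and $w':=-B(z)$ otherwise. The brackets equal $w$ and $0$, respectively, and $|w'|\le R_0+\beta\le R_1$.

**4. The schedule.** Apply Lemma 3 to the alphabet of rounds, with $M=2H+d$. The *age* after round $t$ is the number of rounds since the last alarm at or before $t$, and is infinite if there is none. The age determines what is done in the next round.

| Age | Procedure |
|---|---|
| $0,\dots,H-1$ | steering, started afresh at age $0$ |
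| $H,\dots,H+d-1$ | erasing |
| $H+d,\dots,L-1$ | steering, started afresh at age $H+d$ |
| at least $L$ | waiting |

In waiting, $\hat a$ is the action of player $j$ in the unique next round that would avoid an alarm. If there is no such round, $\hat a$ is a fixed action.

We now define $w$ on every left-infinite history. Call a time an *anchor* if its age equals $H+d$ or exceeds $L$. At age $H+d$, let $w$ be the output of erasing on the last $d$ rounds. At an age above $L$, let $w=-B(z)$, where $z$ is the last round. At other times, compute $w$ by following the schedule from the latest anchor. By Lemma 3(ii), that anchor lies at most $L+H+d+1$ rounds back.

We check that each procedure receives a permitted input, and that the schedule reproduces the prescribed value at the next anchor.

- From an anchor of age $H+d$, steering starts with $|w|\le R_1$. It runs for at least $H$ rounds before an alarm occurs or age $L$ is reached. At that point $|w|\le R_0$.
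- At an anchor of age above $L$, we have $|w|\le\beta\le R_0$.
- If a waiting round produces an alarm, then $|w'|\le R_1$. Otherwise its action was $\hat a$, so $w'=-B(z)$, as prescribed at the new anchor.
- At an alarm, $|w|\le R_1$. The next $H+d$ rounds contain no alarm. Steering brings the norm down to $R_0$, and erasing then yields the prescribed anchor value.

Thus Eq. (18) holds after every history. By Lemma 3(i), boundedly many recent rounds determine the latest anchor and the schedule since then. Hence $w$ and $x$ are functions of a window of some fixed length $m$.

Put $h(y):=w$ and $T_j(\cdot|y):=x$. Equation (18) becomes Eq. (4), which proves (b). In the pure case, the brackets define $g(y,a)$, and Lemma 1 proves (a). ∎

Theorem 3 has a geometric reading. Replacing $B$ by $B-r$ subtracts $\lambda\cdot r$ from $v(\lambda)$. Consider the compact convex set
$$\mathcal R:=\{r\in\mathbb R^d:\ \lambda\cdot r\le v_{\rm mix}(\lambda)\text{ for all }\lambda\}.$$
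No strategy can fix the time average of $B$, from all initial states, at a point outside $\mathcal R$. Every interior point of $\mathcal R$ can be fixed exactly with bounded recall. The set defined by $v_{\rm pure}$ plays the same role for ZD strategies.

## 5. Concluding remarks

We have extended the two-action condition for repeated games to all finite stochastic games. The two actions become two modes with potentials, as in the deterministic theory of Ref. [13]. The requirement that the actions differ becomes the absence of silent cycles. Table 1 collects the results.

**Table 1.** Existence conditions obtained in this paper.

| Strategies | Relations | Result |
|---|---|---|
| ZD, some memory | one | exist exactly when an admissible quadruple has no silent cycle |
| ZD, memory one | one | existence is NP-complete |
| ZD, some memory | any number | $v_{\rm pure}\ge0$ is necessary, $v_{\rm pure}>0$ for $\lambda\ne0$ is sufficient |
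| autocratic, some memory | any number | $v_{\rm mix}\ge0$ is necessary, $v_{\rm mix}>0$ for $\lambda\ne0$ is sufficient |

Randomness of the environment has a cost in memory. For one relation, $|\Sigma|$ rounds suffice in a deterministic environment, whereas two random states can require arbitrarily many.

Theorem 1 includes all boundary cases, but Theorem 3 does not. We have not found an exact boundary criterion for several relations, or for memory-$m$ autocratic strategies that are not ZD. Discounting and imperfect monitoring are also outside the scope of our results.

## Appendix A. Proof of Lemma 3

We adapt Krieger's marker construction [15] so that it uses only the past. Call a word *periodic* if it has a period at most $M$. We need the following elementary fact.

(P) *Suppose that a word has period $p\le M$, and that a periodic word overlaps it in at least $2M$ letters and extends it to the right. Then their union has period $p$.*

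Indeed, let $p'\le M$ be a period of the second word. By induction, each new letter satisfies $z_t=z_{t-p'}=z_{t-p'-p}=z_{t-p}$.

Call $t$ *rough* if $\omega_t:=z_{t-2M}\cdots z_t$ is not periodic. Two distinct rough times at distance at most $M$ have different words, since otherwise their distance would be a period.

List the nonperiodic words of length $2M+1$ as $\omega^1,\dots,\omega^S$. For $i=1,\dots,S$ in turn, mark every $t$ with $\omega_t=\omega^i$ that has no previously marked time within distance $M$. Marked times are rough and more than $M$ apart. Every rough time is within distance $M$ of a marked time. By induction on $i$, whether $t$ is marked depends only on the letters within distance $D:=(S+2)M$ of $t$.

Put $\Lambda:=D+4M$ and $L:=\Lambda+2M$. Call $t$ *calm* if $z_{t-\Lambda}\cdots z_t$ is periodic. Declare $t$ an alarm if

1. $t-D$ is marked, or
2. $t-1$ is calm and $t$ is not.

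Property (i) is immediate.

For (ii), alarms of the first kind are more than $M$ apart. Let $t$ be an alarm of the second kind and $t'$ one of the first kind, with $|t-t'|<M$. Then $\omega_{t'-D}$ lies inside the periodic word $z_{t-1-\Lambda}\cdots z_{t-1}$, although $t'-D$ is rough. This is impossible. Finally, let $t<t'<t+M$ both be of the second kind. By (P), the periodic words ending at $t-1$ and $t'-1$ have a periodic union. Then $t$ is calm, which is again impossible.

For (iii), suppose that there is no alarm in $[t-L+1,t]$. Then no time in $[t-L+1-D,\,t-D]$ is marked. Hence none of the $\Lambda$ consecutive times ending at $t_0:=t-D-M$ is rough. Repeated use of (P) shows that $t_0$ is calm. There is no alarm of the second kind in $(t_0,t]$, so $t$ is calm, say with period $p\le M$. If $t+1$ is not an alarm, it is also calm, and (P) gives $z_{t+1}=z_{t+1-p}$. This determines $z_{t+1}$. ∎

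## References

[1] W. H. Press, F. J. Dyson, Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent, Proc. Natl. Acad. Sci. USA 109 (2012) 10409.

[2] E. Akin, The iterated prisoner's dilemma: good strategies and their dynamics, in: Ergodic Theory, Advances in Dynamical Systems (2016) 77.

[3] A. McAvoy, C. Hauert, Autocratic strategies for iterated games with arbitrary action spaces, Proc. Natl. Acad. Sci. USA 113 (2016) 3573.

[4] M. Ueda, Necessary and sufficient condition for the existence of zero-determinant strategies in repeated games, J. Phys. Soc. Jpn. 91 (2022) 084801.

[5] M. Ueda, Memory-two zero-determinant strategies in repeated games, R. Soc. Open Sci. 8 (2021) 202186.

[6] N. E. Glynatsi, M. A. Nowak, C. Hilbe, Conditional cooperation with longer memory, arXiv:2402.02437.

[7] M. Ueda, T. Tanaka, Linear algebraic structure of zero-determinant strategies in repeated games, PLOS ONE 15 (2020) e0230973.

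[8] L. S. Shapley, Stochastic games, Proc. Natl. Acad. Sci. USA 39 (1953) 1095.

[9] C. Hilbe, Š. Šimsa, K. Chatterjee, M. A. Nowak, Evolution of cooperation in stochastic games, Nature 559 (2018) 246.

[10] A. McAvoy, U. Madhushani Sehwag, C. Hilbe, K. Chatterjee, W. Barfuss, Q. Su, N. E. Leonard, J. B. Plotkin, Unilateral incentive alignment in two-agent stochastic games, Proc. Natl. Acad. Sci. USA 122 (2025) e2319927121.

[11] K. Nakamura, M. Ueda, On the existence of fair zero-determinant strategies in the periodic prisoner's dilemma game, arXiv:2603.19641.

[12] N. Dimou, A. McAvoy, Expectation-enforcing strategies for repeated games, arXiv:2511.19828.

[13] M. Ueda, Feedback autocratic strategies in stochastic games, arXiv:2610.36683.

[14] D. Blackwell, An analog of the minimax theorem for vector payoffs, Pacific J. Math. 6 (1956) 1.

[15] W. Krieger, On the subsystems of topological Markov chains, Ergodic Theory Dynam. Systems 2 (1982) 195.

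[16] E. Lehrer, E. Solan, Approachability with bounded memory, Games Econ. Behav. 66 (2009) 995.

[17] A. J. Hoffman, R. M. Karp, On nonterminating stochastic games, Management Sci. 12 (1966) 359.

[18] R. M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum (1972) 85.

[19] J.-F. Mertens, A. Neyman, Stochastic games, Int. J. Game Theory 10 (1981) 53.
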